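# A square-root law for affine feedback during computational delays in coordinated control of uncertain systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much disturbance tolerance can be lost when the members of a coordinated system react affinely to their disturbances while waiting $T_c$ steps for a distributed optimization. We consider linear members coupled by a common input and by convex constraints. They are subject to time-varying parameters and to additive disturbances in symmetric convex sets, both observed one step late. The comparison is with arbitrary nonlinear policies that have the same information. Suppose that each member has at most $n$ states and $m\le n$ disturbance directions, and that its gains may be re-planned in every cycle and scheduled on the observed parameters. We prove that some such affine policy loses at most a factor $6\sqrt{mT_c\min\{n,mT_c\}}$, over an infinite horizon and for any number of members. For $n\ge 3m$ and $T_c\ge2$, this is sharp in the worst case up to an absolute constant. If the gains are fixed off-line, the loss is unbounded over three-state plants even for a fixed delay. The upper bound is an existence result and does not address computational cost.

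## 1. Introduction

Model predictive control (MPC) of networked systems often requires the subsystems to negotiate a common decision variable. Over wireless links, a negotiation may last for several sampling periods, and the constraints must hold throughout. Gautam et al. [1] reserve $T_c$ steps for it. In the meantime each member runs a dynamic policy of the kind developed in [2,3], which is linear in the additive disturbances, is scheduled on past values of the uncertain parameters, and has matrices designed off-line. They note that a large $T_c$ may be conservative, and they balance communication against computation in order to reduce it. The size of this conservativeness is left open. A similar division into slow optimization and fast linear correction appears in advanced-step MPC [4].

The loss caused by affine policies [5,6] has mostly been studied for known system matrices. Such policies are optimal for a class of scalar problems [7]. For two-stage covering problems, their worst-case approximation ratio is essentially the square root of the number of uncertain quantities [8]. Bounds of this order for piecewise affine policies in multi-stage covering problems are given in [9]. These bounds do not cover uncertain dynamics, general convex constraints or repeated re-planning. In peak-to-peak control, nonlinear feedback can improve on linear feedback [10]. Under parametric uncertainty it can also stabilize plants that parameter-independent linear state feedback cannot [11], whereas scheduled linear compensators suffice to stabilize switching systems whose mode is measured [12]. To our knowledge, the worst-case loss of scheduled affine policies in disturbance tolerance has not been determined.

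In this paper, we determine this loss up to an absolute constant. We assume convex constraints, symmetric disturbance sets and local observation of past uncertainties, and we compare with nonlinear policies subject to the same communication delay. For members with $n$ states and $m$ disturbance directions, where $n\ge3m$ and $T_c\ge2$, the worst-case loss with re-planned gains is of order
$$
\sqrt{mT_c\min\{n,mT_c\}}.
$$
It does not accumulate over time, and it does not depend on the number of members. The growth $\sqrt{T_c}$ already occurs with three states and one scalar disturbance. On the same three-state plants, gains fixed off-line lose an arbitrarily large factor at a fixed delay. In particular, linear controllers of any order, scheduled on all past parameter values, can have a peak-to-peak gain arbitrarily many times that of a static nonlinear feedback.

The upper bound averages a given nonlinear policy over simulated disturbances, with weights that are affine in the actual disturbances. Its classical ingredients are John's theorem [13], first-order Fourier expansion and product weights (see [14]). Used directly, they give either a loss of order $\sqrt{mT_c}$ with signed weights, which do not preserve general convex constraints, or a loss of order $mT_c$ with nonnegative weights. The new step is to compress the weights to $n$ dimensions and to interrupt the simulated disturbance whenever the compressed vector is large. The lower bounds use steps perpendicular to the current position, an idea familiar from balancing games [15] and from games for motion by curvature [16].

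Section 2 defines the policies and the loss. Section 3 proves the upper bound and Section 4 proves the lower bounds. Section 5 works through the three-state plant, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|G\|_*$ is the sum of the singular values of a real matrix $G$. We write $(x,y)$ for a stacked vector. A C-set is a compact convex set with the origin in its interior. For a symmetric C-set $\mathcal W$, $\|\cdot\|_{\mathcal W}$ is the norm with unit ball $\mathcal W$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, write $\mathrm i$ for the imaginary unit, and use a bar for complex conjugation.

## 2. Coordinated control problem setup

### 2.1. System dynamics and constraints

As in [1], we consider $N$ members described by
$$
x_r(t+1)=A_r(t)x_r(t)+B_r(t)u_r(t)+D_r(t)w_r(t)+E_r(t)\theta(t),\qquad t=0,1,\dots \tag{1}
$$
Here $x_r\in\mathbb R^{n_r}$, $u_r$ and $w_r$ are the state, input and disturbance of member $r$, and $\theta$ is the common coordinating input. The four matrices are known functions of a parameter $\nu_r(t)$, which varies arbitrarily in a set $\mathcal V_r$. We fix an integer $m_r$ with $1\le m_r\le n_r$ that bounds the rank of $D_r(t)$. The initial states are given and known to all members.

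The requirement is
$$
z(t):=\big(x_1(t),\dots,x_N(t),u_1(t),\dots,u_N(t),\theta(t)\big)\in\Xi\qquad\text{for all }t\ge0. \tag{2}
$$
The set $\Xi$ may couple the members and need not be symmetric. We make the following assumptions.

**A1** The set $\Xi$ is convex. The reference disturbance set $\mathcal W_r$ of each member is a C-set symmetric about the origin.

**A2** Member $r$ observes $\nu_r(t)$ and $w_r(t)$ at time $t+1$.

### 2.2. Computational delays and policy classes

We divide time into cycles $I_k=\{(k-1)T_c,\dots,kT_c-1\}$, $k\ge1$, and put $I_0=\emptyset$. A negotiation that starts with cycle $k-1$ produces a result for use in cycle $k$. Accordingly, two kinds of data are available at a time $t\in I_k$:

- The *shared data* are the parameters and disturbances of all members in cycles $1,\dots,k-2$.
- The *recent data* of member $r$ are $\nu_r(s)$ and $w_r(s)$ for $s\in I_{k-1}\cup I_k$, $s<t$.

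A *policy* makes $\theta(t)$ an arbitrary function of the shared data, and $u_r(t)$ an arbitrary function of the shared data and the recent data of member $r$. For one member without a coordinating input, this class contains all causal controllers.

A policy is *cycle-affine* if
$$
u_r(t)=c_r(t)+\sum_{s\in I_{k-1}\cup I_k,\ s<t}M_r(t,s)\,w_r(s),\qquad t\in I_k, \tag{3}
$$
where $c_r(t)$ and $M_r(t,s)$ depend only on the shared data and on the recent parameter values of member $r$. Thus each negotiation may choose new gains as well as new offsets. Gains fixed off-line are treated in Section 4.3.

### 2.3. Worst-case loss

A policy *tolerates amplitude* $a$ if (2) holds for all parameter sequences and all disturbances with $w_r(t)\in a\mathcal W_r$.

Consider all problems (1)–(2), with any $N$, that satisfy A1–A2, have $n_r\le n$ and $m_r\le m$, and admit a policy tolerating amplitude 1. Let $\Pi(n,m,T_c)$ be the infimum of the numbers $\beta$ such that each of these problems admits a cycle-affine policy tolerating amplitude $1/\beta$. The constraints and the initial states are not scaled in this comparison.

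**Remark 1.** Both classes have the same delay in $\theta$. No bound in terms of dimensions is possible against an undelayed coordinating input. For the scalar member $x(t+1)=\alpha x(t)+\theta(t)+w(t)$ with $x(0)=0$ and $|w|\le1$, the input $\theta=-\alpha x$ keeps $|x|\le1$. With a delayed $\theta$, the disturbance can make $|x|\ge|\alpha|$. □

## 3. Construction of a cycle-affine policy

### 3.1. One member over one cycle

We drop the index $r$ in this subsection and put $d=\min\{n,mT_c\}$, so that $m\le d$.

We use John's theorem [13] in the following form. If the unit ball is the ellipsoid of least volume containing a symmetric convex body in $\mathbb R^q$, then the body contains finitely many unit vectors $e_j$ such that $\sum_j\alpha_je_je_j^T=I$ for some $\alpha_j>0$.

Fix a parameter value, let $q\le m$ be the rank of $D$, and apply the theorem to $D\mathcal W$ within its span. Let $\eta$ take each value $\pm\sqrt q\,e_j$ with probability $\alpha_j/(2q)$. We obtain an injective matrix $L\in\mathbb R^{n\times q}$ and a finitely valued random pair $(\eta,b)\in\mathbb R^q\times\mathcal W$ such that
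$$
Db=L\eta,\qquad \mathbb E\eta=0,\qquad \mathbb E\eta\eta^T=I,\qquad \|\eta\|^2=q. \tag{4a}
$$
Moreover, for every $w$,
$$
Dw=Lv,\qquad \|v\|^2\le q\,\|w\|_{\mathcal W}^2, \tag{4b}
$$
where $v$ is a linear function of $w$. We fix one such choice for each parameter value. If $q=0$, then $\eta$ and $v$ are empty and $b=0$.

Consider a cycle $I=\{t_0,\dots,t_1-1\}$. Fix an initial state $X(t_0)$, the sequences $\nu$ and $\theta$ on $I$, and arbitrary control laws $\varphi_t$. For a simulated disturbance $W$, let $X$ be the solution of (1) with disturbance $W$ and input
$$
U(t)=\varphi_t\big(W(t_0),\dots,W(t-1)\big).
$$
The next lemma reproduces the effect of an actual disturbance $w$ by reweighting the simulation.

**Lemma 1.** *There are finitely valued random disturbances $W(t)\in\mathcal W$, finitely valued random vectors $\omega(t)\in\mathbb R^n$, and nonrandom vectors $\xi(t)\in\mathbb R^n$ linear in $w(t_0),\dots,w(t-1)$, such that the weights*
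$$
\rho(t)=1+\omega(t)^T\xi(t),\qquad t_0\le t\le t_1,
$$
*have the following properties.*

*(a) $\rho(t_0)=1$ and $\mathbb E\rho(t)=1$. Moreover, $\rho(t)\ge0$ whenever*
$$
\sum_{s\in I}\|w(s)\|_{\mathcal W}^2\le\frac1{9md}. \tag{5}
$$

*(b) The averages $x(t)=\mathbb E[\rho(t)X(t)]$ and $u(t)=\mathbb E[\rho(t)U(t)]$ satisfy (1) on $I$ with disturbance $w$.*

*(c) The joint law of $W(t_0),\dots,W(t-1),\omega(t)$ and the coefficients of $\xi(t)$ are determined by $X(t_0)$ and by $\nu(s),\theta(s),\varphi_s$ for $s<t$. They do not depend on $w$.*

**Proof.** We start from $\omega(t_0)=\xi(t_0)=0$ and maintain the relations
$$
\mathbb E\omega(t)=0,\qquad \mathbb E\,\omega(t)\omega(t)^T\preceq I,\qquad \|\omega(t)\|^2\le\min\{m(t-t_0),\,4d\}. \tag{6}
$$
Suppose that they hold at a time $t\in I$. Then $\mathbb E\|\omega(t)\|^2\le d$. Let $\chi$ be the indicator of the event $\|\omega(t)\|^2\le3d$. Markov's inequality gives $p:=\mathbb E\chi\ge2/3$.

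Take $L$ and $(\eta,b)$ from (4) for the parameter $\nu(t)$, with $(\eta,b)$ independent of all earlier random variables. Write $D(t)w(t)=Lv$. Define
$$
W(t)=\chi b,\qquad Y=A(t)X(t)+B(t)U(t)+E(t)\theta(t),
$$
so that $X(t+1)=Y+\chi L\eta$. Further, let
$$
S=\mathbb E[Y\omega(t)^T],\qquad J=[\,S\ \ \ pL\,]\in\mathbb R^{n\times(n+q)}.
$$
The matrix $J$ has rank at most $n$. By a fixed rule, choose $O\in\mathbb R^{n\times(n+q)}$ with orthonormal rows whose span contains the rows of $J$. Then $OO^T=I$ and $JO^TO=J$. Set
$$
\zeta=\big(\omega(t),\chi\eta\big),\qquad \omega(t+1)=O\zeta,\qquad \xi(t+1)=O\big(\xi(t),v/p\big). \tag{7}
$$
Part (c) follows from this construction.

By (4a) and independence,
$$
\mathbb E\zeta=0,\qquad \mathbb E\zeta\zeta^T=\operatorname{diag}\big(\mathbb E\,\omega(t)\omega(t)^T,\ pI\big)\preceq I.
$$
This gives the first two relations in (6) at time $t+1$. We also have $\|\omega(t+1)\|^2\le\|\omega(t)\|^2+\chi m$. If $\chi=1$, the right side is at most $3d+m\le4d$. If $\chi=0$, the norm does not increase. Hence the third relation also holds.

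Next, (4b) and (7) give
$$
\|\xi(t+1)\|^2\le\|\xi(t)\|^2+\tfrac94\,m\,\|w(t)\|_{\mathcal W}^2.
$$
Together with (6), this yields
$$
\big(\omega(t)^T\xi(t)\big)^2\le9md\sum_{s\in I}\|w(s)\|_{\mathcal W}^2,\qquad t_0\le t\le t_1,
$$
and part (a) follows.

Finally, independence and (4a) give $\mathbb EX(t+1)=\mathbb EY$ and $\mathbb E[X(t+1)\zeta^T]=J$. Therefore
$$
\begin{aligned}
x(t+1)&=\mathbb EY+JO^TO\big(\xi(t),v/p\big)\\
&=\mathbb EY+S\xi(t)+Lv\\
&=\mathbb E[\rho(t)Y]+D(t)w(t).
\end{aligned}
$$
Since $\mathbb E[\rho(t)Y]=A(t)x(t)+B(t)u(t)+E(t)\theta(t)$, this proves part (b). □

The input in Lemma 1 is
$$
u(t)=\mathbb EU(t)+\mathbb E[U(t)\omega(t)^T]\,\xi(t).
$$
By (7), it is the output of a linear dynamic policy of order $n$, driven by $w$, plus an offset.

### 3.2. All members over an infinite horizon

Since the weights are nonnegative, they can be multiplied across members and cycles without further loss. The only additional cost is a factor 2, which provides the time for the negotiation.

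**Theorem 2.** *Let A1–A2 hold, let $d_r=\min\{n_r,m_rT_c\}$, and suppose that some policy tolerates amplitude 1. Then there is a cycle-affine policy that satisfies (2) for all parameter sequences and all disturbances with*
$$
\sum_{t\in I_k}\|w_r(t)\|_{\mathcal W_r}^2\le\frac1{36\,m_rd_r}\qquad\text{for all }r\text{ and }k. \tag{8}
$$
*In particular, it satisfies (2) whenever $\|w_r(t)\|_{\mathcal W_r}\le1/(6\sqrt{m_rd_rT_c})$ for all $r$ and $t$.*

**Proof.** Let $\pi$ be the given policy. Call the cycles of one parity *active*. We first treat disturbances that vanish outside the active cycles and satisfy (5) for each member in each active cycle. Fix the actual sequences $\nu$ and $w$.

*The averaged trajectory.* For each member $r$ and active cycle $k$, we shall use Lemma 1 to choose a simulated disturbance $W_r$ on $I_k$ and weights $\rho_{r,k}(t)$. The random variables of different pairs $(r,k)$ are taken independent. We set $W_r=0$ in the other cycles. We set $\rho_{r,k}(t)=1$ before cycle $k$, and keep it at its final value after that cycle.

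Let $Z(t)$, with components $X_r(t)$, $U_r(t)$ and $\Theta(t)$, be the trajectory of $\pi$ under the actual parameters $\nu$ and the simulated disturbances $W$. Define
$$
z(t)=\mathbb E\Big[Z(t)\prod_{r,k}\rho_{r,k}(t)\Big]. \tag{9}
$$
Only finitely many factors differ from 1. They are independent, nonnegative and of mean one. Hence $z(t)$ is a finite convex combination of values of $Z(t)\in\Xi$, and so $z(t)\in\Xi$.

*Choice of the simulations.* We proceed in increasing order of $k$. Let $k$ be active. Denote by $\mathbb E_k$ the expectation over all earlier active cycles, weighted by the product of their final weights.

Cycle $k-1$ is not active. Thus, for $t\in I_k\cup I_{k+1}$, the shared data used by $\pi$ contain no random variable later than cycle $k-2$. It follows that $\Theta(t)$ depends only on the random variables of the earlier active cycles. The quantities $U_r(t)$, $X_r(t)$ and $X_r(t+1)$ depend only on these and on $W_r$ in $I_k$. Holding the latter fixed, put
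$$
\theta(t)=\mathbb E_k\Theta(t),\qquad \tilde X_r(t)=\mathbb E_kX_r(t),\qquad \tilde U_r(t)=\mathbb E_kU_r(t).
$$
The matrices in (1) are not random, so these averages satisfy (1) with disturbance $W_r$. The state $\tilde X_r$ is nonrandom at the start of $I_k$, and $\tilde U_r(t)$ is a function $\varphi_t$ of the preceding values of $W_r$ in $I_k$. We apply Lemma 1 to these data to define $W_r$ and $\rho_{r,k}$.

*Dynamics.* In the components of (9) that belong to member $r$, the cycle-$k$ weights of the other members integrate to one. Hence, for $t\in I_k\cup I_{k+1}$, the components of $z(t)$ are $\theta(t)$ and
$$
x_r(t)=\mathbb E[\rho_{r,k}(t)\tilde X_r(t)],\qquad u_r(t)=\mathbb E[\rho_{r,k}(t)\tilde U_r(t)]. \tag{10}
$$
The formula for $x_r$ also holds at the first instant of $I_{k+2}$. By Lemma 1(b), $z$ satisfies (1) with disturbance $w$ on $I_k$. On $I_{k+1}$ the weights are constant and $W=w=0$, so (1) holds there by linearity. If cycle 1 is not active, then $z=Z$ on that cycle. Thus $z$ solves (1) from the given initial states.

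*Information.* By induction and Lemma 1(c), the simulations and weights of an active cycle $j$ are determined by the actual data in cycles $1,\dots,j$. Hence $\mathbb E_k$ is determined by the data in cycles $1,\dots,k-2$, which are shared throughout $I_k\cup I_{k+1}$. It follows that $\theta(t)$ is a function of the shared data at time $t$.

Likewise, the function $\tilde U_r(t)$, the law of the random variables in (10), and the coefficients of $\xi$ in $\rho_{r,k}(t)$ are determined by the shared data at time $t$ and the recent parameters of member $r$. The recent disturbances enter only through $\xi$, which is linear in the past values of $w_r$ on $I_k$. Thus $u_r(t)$ has the form (3).

*General disturbances.* Let $w$ satisfy (8). Let $w'$ equal $2w$ on odd cycles and zero on even cycles, and let $w''=2w-w'$. Both satisfy (5) in every cycle. Apply the construction to $w'$ with the odd cycles active, and to $w''$ with the even cycles active. The mean of the two trajectories solves (1) with disturbance $w$, lies in $\Xi$, and is generated by a cycle-affine policy. □

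Since $d_r\le n_r$, condition (8) allows a disturbance energy of at least $1/(36m_rn_r)$ per cycle, however long the cycle is. The factor $\sqrt{T_c}$ appears when this energy is spread over $T_c$ steps. The proof also applies to any given cycles of unequal lengths at most $T_c$.

**Remark 2.** Suppose that each $\mathcal V_r$ is a polytope and that the matrices in (1) are affine in the parameter. Write each $\nu_r(t)$ as a convex combination of vertices, replace it by an independent random vertex with these probabilities, and average the policy of Theorem 2. This preserves (1), (2) and (3). The local law becomes multi-affine in the recent convex weights (compare [17]), so a negotiation needs to deliver only a finite table of coefficients. The size of this table may be exponential in $T_c$. □

## 4. Limits of affine feedback under parametric uncertainty

### 4.1. A family of plants

The lower bounds need only one member and no coordinating input. Fix integers $m,\ell\ge1$ and $0\le\lambda<1$. The states are $f\in\mathbb R^m$ and $y_1,\dots,y_\ell\in\mathbb C^m$, and the input is $u\in\mathbb C^m$. Starting from zero, they evolve as
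$$
\begin{aligned}
f(t+1)&=w(t),\\
y_1(t+1)&=\lambda y_\ell(t)+\delta(t),\qquad \delta(t)=\nu(t)f(t)+\bar\nu(t)u(t),\\
y_{i+1}(t+1)&=y_i(t),\qquad 1\le i<\ell.
\end{aligned}\tag{11}
$$
The parameter $\nu(t)\in\mathbb C$ ranges over the square with vertices $(\pm1\pm\mathrm i)/\sqrt2$, and $\mathcal W$ is the Euclidean unit ball. The constraints are
$$
\|f\|\le1,\qquad\|u\|\le1,\qquad\|y_i\|\le R:=\frac2{\sqrt{1-\lambda^2}},\quad 1\le i\le\ell. \tag{12}
$$
The plant has $m(2\ell+1)$ real states, and its matrices are affine in two real parameters. With $u=0$ it is exponentially stable for all parameter sequences. It therefore belongs to the class considered in [1].

**Lemma 3.** *A static nonlinear feedback tolerates amplitude 1 for (11)–(12).*

**Proof.** In each of the $m$ coordinates, take $u=-f\,y_\ell/\bar y_\ell$, with $u=0$ where $y_\ell=0$. In each coordinate we then have
$$
\operatorname{Re}(\bar y_\ell\,\delta)=f\operatorname{Re}(\bar y_\ell\nu-y_\ell\bar\nu)=0.
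$$
Thus $\delta(t)$ is perpendicular to $y_\ell(t)$ for every value of $\nu(t)$. Since $\|u\|\le\|f\|\le1$, we have $\|\delta\|\le2$. Hence
$$
\|y_1(t+1)\|^2\le\lambda^2\|y_\ell(t)\|^2+4,
$$
and the claim follows by induction from $\lambda^2R^2+4=R^2$. □

In the proofs below, the parameters are drawn independently and uniformly from the four vertices, so that
$$
|\nu(t)|=1,\qquad\mathbb E\,\bar\nu(t)=0,\qquad\mathbb E\,\bar\nu(t)^2=0. \tag{13}
$$

### 4.2. A matching lower bound

Let $T_c\ge2$ and $\ell\le T_c$, and choose
$$
\lambda=1-\frac{\ell}{2T_c},\qquad\text{so that}\qquad R\le\sqrt{8T_c/\ell}. \tag{14}
$$
The time $t^*=T_c+1$ lies in the second cycle, when no data have yet been shared. Up to this time, a cycle-affine input is therefore affine in all past disturbances, with coefficients depending only on past parameters.

For $0\le s<T_c$, write $T_c-s=i_s+j_s\ell$ with $1\le i_s\le\ell$. Let $G_s$ be the coefficient of $w(s)$ in $y_{i_s}(t^*)$, regarded as a real $2m\times m$ matrix.

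**Lemma 4.** *Under (14), for every cycle-affine policy there is a parameter sequence such that*
$$
\sum_{s=0}^{T_c-1}\|G_s\|_*\ge\frac{mT_c}2.
$$

**Proof.** By (11), $y_i(t^*)=\sum_{j\ge0}\lambda^j\delta(t^*-i-j\ell)$, where $\delta$ vanishes at negative times. Hence
$$
G_s=\lambda^{j_s}\nu(s+1)I+\sum_{t=s+1}^{T_c}\gamma_{t,s}\,\bar\nu(t)M(t,s).
$$
Here $I$ is the inclusion of $\mathbb R^m$ in $\mathbb C^m$, the $\gamma_{t,s}$ are constants, and $M(t,s)$ depends only on $\nu(0),\dots,\nu(t-1)$.

Multiply by $\bar\nu(s+1)$ and take expectations. In the sum, the term $t=s+1$ vanishes because $\mathbb E\bar\nu^2=0$, and the later terms vanish because $\mathbb E\bar\nu=0$. Thus $\mathbb E[\bar\nu(s+1)G_s]=\lambda^{j_s}I$.

Multiplication by $\bar\nu(s+1)$ is an isometry of $\mathbb R^{2m}$, so Jensen's inequality gives $\mathbb E\|G_s\|_*\ge m\lambda^{j_s}$. Finally, $\lambda^{j_s}\ge1-j_s\ell/(2T_c)\ge1/2$. Summing over $s$ proves the lemma. □

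We can now determine the worst-case loss.

**Theorem 5.** *Let $m\ge1$, $n\ge3m$ and $T_c\ge2$, and put $\Lambda=\sqrt{mT_c\min\{n,mT_c\}}$. Then*
$$
\frac{\Lambda}{76}\le\Pi(n,m,T_c)\le6\Lambda. \tag{15}
$$

**Proof.** The upper bound follows from Theorem 2. For the lower bound, take (11)–(12) with (14) and
$$
\ell=\min\Big\{T_c,\ \Big\lfloor\frac{n-m}{2m}\Big\rfloor\Big\}.
$$
The plant has at most $n$ states, and $m\ell\ge\min\{n,mT_c\}/5$.

Choose points $g_1,\dots,g_P\in(\mathbb C^m)^\ell$ whose blocks satisfy $\|g_{j,i}\|\le2$ and whose convex hull contains the product of $\ell$ unit balls. Add an input $\sigma\in\mathbb R^P$ that does not enter the dynamics, and add the constraints
$$
\sigma_j\ge-\frac1P,\qquad\sum_j\sigma_j\le1,\qquad\|e_i\|\le\frac R{m\ell},\qquad\text{where }e_i=y_i-R\sum_j\sigma_jg_{j,i}. \tag{16}
$$
The resulting set $\Xi$ is a C-set. The feedback of Lemma 3 still tolerates amplitude 1 if we let $\sigma$ be convex weights representing $(y_1,\dots,y_\ell)/R$.

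Suppose that a cycle-affine policy tolerates amplitude $a$. Fix the parameter sequence of Lemma 4, and set $w(s)=0$ for $s\ge T_c$. Write
$$
\sigma_j(t^*)=\sigma_j^0+\sum_sb_{j,s}^Tw(s).
$$
Minimizing over $\|w(s)\|\le a$ gives $a\sum_s\|b_{j,s}\|\le\sigma_j^0+1/P$. Taking $w=0$ gives $\sum_j\sigma_j^0\le1$. Hence
$$
a\sum_{j,s}\|b_{j,s}\|\le2. \tag{17}
$$

Let $C_{i,s}$ be the coefficient of $w(s)$ in $e_i(t^*)$. Each of the $2m\ell$ real coordinates of $(e_1,\dots,e_\ell)$ is bounded by $R/(m\ell)$ for all $\|w(s)\|\le a$. For each coordinate, the norms of its coefficient rows therefore sum over $s$ to at most $R/(am\ell)$. Since $\|C\|_*$ is at most the sum of the norms of the rows of $C$, we get
$$
a\sum_{i,s}\|C_{i,s}\|_*\le2R. \tag{18}
$$

Now $G_s=C_{i_s,s}+R\sum_jg_{j,i_s}b_{j,s}^T$. Lemma 4, (17) and (18) give
$$
\frac{amT_c}2\le a\sum_s\|G_s\|_*\le2R+4R\le6\sqrt{8T_c/\ell}.
$$
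Thus $a\le12\sqrt8/(m\sqrt{\ell T_c})\le12\sqrt{40}/\Lambda<76/\Lambda$. □

For $T_c\ge n/m$, the loss in (15) is of order $\sqrt{nmT_c}$. The constraints (16) are asymmetric, and $P$ may be exponential in $n$. They are needed only for the dependence on $n$ and $m$, as Section 5 shows.

### 4.3. Gains fixed off-line

In [1], the on-line optimization changes the state of the dynamic policy but not its matrices. Whenever the predicted input is applied without re-optimization, it has the form
$$
u(t)=K(t)w(t-1)+c(t). \tag{19}
$$
Here $K(t)$ depends only on $\nu(0),\dots,\nu(t-1)$, while $c(t)$ may be any function of these parameters and of $w(0),\dots,w(t-2)$. We show that one such step per period can cause an arbitrarily large loss.

**Proposition 6.** *Consider (11)–(12) with $m=\ell=1$ and any $0\le\lambda<1$. Suppose that a policy has the form (19) at all times in an infinite arithmetic progression $\mathcal T\subset\{1,2,\dots\}$ of step $h$, and is arbitrary at other times. If it tolerates amplitude $a$, then*
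$$
a\le3h\sqrt{1-\lambda}. \tag{20}
$$

**Proof.** Write $y=y_1$. We run two experiments with the same random parameters (13). For $t\in\mathcal T$, their disturbances are
$$
w'(t-1)=\sqrt2\,a\operatorname{Re}\nu(t),\qquad w''(t-1)=\sqrt2\,a\operatorname{Im}\nu(t).
$$
All other disturbances are zero. Every realization has amplitude $a$, so $|y'(t)|\le R$ and $|y''(t)|\le R$.

For $t\notin\mathcal T$, in each experiment $f(t)=0$ and $u(t)$ is a function of $\nu(0),\dots,\nu(t-1)$. Hence $\mathbb E\delta'(t)=\mathbb E\delta''(t)=0$.

For $t\in\mathcal T$, the gain $K(t)$ is the same in both experiments, and
$$
\delta'(t)-\mathrm i\delta''(t)=\sqrt2\,a\,\bar\nu(t)\big(\nu(t)+\bar\nu(t)K(t)\big)+\bar\nu(t)\big(c'(t)-\mathrm ic''(t)\big).
$$
The quantities $K(t)$, $c'(t)$ and $c''(t)$ are independent of $\nu(t)$. By (13), the right side has mean $\sqrt2\,a$.

Thus $\mu(t)=\mathbb E[y'(t)-\mathrm iy''(t)]$ satisfies
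$$
\mu(t+1)=\lambda\mu(t)+\sqrt2\,a\,\mathbf 1_{\mathcal T}(t),\qquad \limsup_{t\to\infty}\mu(t)=\frac{\sqrt2\,a}{1-\lambda^h}. \tag{21}
$$
Since $|\mu(t)|\le2R\le4/\sqrt{1-\lambda}$ and $1-\lambda^h\le h(1-\lambda)$, we obtain (20). □

The bound (20) tends to zero as $\lambda\to1$, whereas the amplitude guaranteed by Theorem 2 does not depend on $\lambda$. Re-planning the gains is therefore essential to that theorem.

**Remark 3.** Every linear controller, of any order and with any dependence on past parameters, has the form (19) with $h=1$. By (21), its peak-to-peak gain from $w$ to $y$ is at least $1/(\sqrt2(1-\lambda))$, even without input constraints. The feedback of Lemma 3 is homogeneous and has gain at most $R$. The ratio of the two gains is at least $1/\sqrt{8(1-\lambda)}$, which is unbounded over these three-state plants. □

## 5. Illustrative example

We consider (11)–(12) with $m=\ell=1$, that is,
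$$
f(t+1)=w(t),\qquad y(t+1)=\lambda y(t)+\nu(t)f(t)+\bar\nu(t)u(t).
$$
This plant has three real states, two real inputs and one scalar disturbance, and its constraints are symmetric. The feedback $u=-fy/\bar y$ tolerates amplitude 1. It keeps every disturbance-induced step perpendicular to $y$, so that the steps add in squares. Its gain from $f$ to $u$ depends on the current direction of $y$, which an affine policy cannot follow.

Let $T_c\ge2$ and $\lambda=1-1/(2T_c)$, and let $a^*$ be the supremum of the amplitudes tolerated by cycle-affine policies. If amplitude $a$ is tolerated, bounding the two real coordinates of $y(t^*)$ gives $a\sum_s\|G_s\|_*\le2R$. Lemma 4, (14) and Theorem 2 then yield
$$
\frac1{11\sqrt{T_c}}\le a^*\le\frac{12}{\sqrt{T_c}}. \tag{22}
$$

The upper bound in (22) extends to two richer parameterizations. Suppose first that each term $M(t,s)w(s)$ in (3) is replaced by an arbitrary function of $w(s)$, in the spirit of separable policies [18]. On disturbances with values $\pm a$, such a policy coincides with an affine one. The argument uses only these values, so the bound is unchanged.

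Suppose next that the inputs are polynomials of degree at most $\kappa\ge1$ in the recent disturbances, as in [19]. The proof of Lemma 4 applies to their first-order coefficients. By Bernstein's inequality, a real polynomial $Q$ of degree at most $\kappa$ satisfies $|Q'(0)|\le\kappa\max_{[-1,1]}|Q|$. Applying it along rays in the disturbance space bounds the linear part of each coordinate of $y(t^*)$ by $\kappa R$. Hence $a\le12\kappa/\sqrt{T_c}$, and a bounded loss requires a degree of order at least $\sqrt{T_c}$.

Finally, take a short delay $T_c=4$ and $\lambda=1-10^{-8}$. A scheme that applies off-line gains once per cycle tolerates an amplitude of at most $0.0012$, by Proposition 6. With re-planned gains, Theorem 2 guarantees an amplitude above $0.048$.

## 6. Conclusion

We have bounded the loss caused by affine local feedback during a negotiation of $T_c$ steps, for convex constraints, symmetric disturbance sets and locally observed uncertainties. With re-planned and scheduled gains, the worst-case loss is of order $\sqrt{mT_c\min\{n,mT_c\}}$ for $n\ge3m$ and $T_c\ge2$, independently of the horizon and of the number of members. With gains fixed off-line, there is no bound in terms of the dimensions and the delay. The results concern constraint satisfaction. It remains open whether the upper bound can be attained by policies that are efficiently computable, or by policies that use only noisy outputs.
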